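# Total variation mixing of moments in the Markov chain associated with a Dirichlet process

Claude

*Autonomous unpublished manuscript*

### Abstract

Feigin and Tweedie constructed a measure-valued Markov chain whose limit is the Dirichlet process. A single linear functional of this chain converges in total variation but, for a diffuse parameter, the chain itself does not. We study the number of steps needed for the moments of order at most $m$ to converge jointly, as $m\to\infty$. The parameter is a fixed measure $MQ$ on $\mathbb R^k$, where the probability $Q$ has a finite logarithmic moment and a density which is Hölder continuous in $L^1$. The initial measure is carried by a fixed compact set.

For $k\geqslant2$ there is a cutoff at $m^k/(k+1)!$, the earliest time that a count of dimensions allows, if and only if $t^{k/(k-1)}Q(\log|x|>t)\to0$. For $k=1$ and unbounded support we characterize cutoff and locate it. For $k=1$ and compact support, starting within the support, there is always a cutoff, whose location is given by a linear equation of potential theory. For the arcsine law we also find the limiting profile.

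## 1. *Introduction*

The Dirichlet process of Ferguson [**6**] is usually simulated by generating finitely many of its atoms. Feigin and Tweedie [**5**] studied such a scheme as a Markov chain. They proved that $\int|g|\,dP$ is a.s. finite exactly when $\log(1+|g|)$ is integrable for the parameter measure, and that the corresponding functional of the chain is then Harris ergodic. They also proved that the measure-valued chain is not Harris ergodic when the parameter has a diffuse part. Rates of convergence for a fixed functional were obtained by Guglielmi and Tweedie [**7**] and Jarner and Tweedie [**9**], and for a larger class of chains by Favaro *et al.* [**4**].

Our subject is the passage between these two kinds of behaviour: how much of the Dirichlet process has the chain reproduced, in total variation, after $n$ steps? We measure this by the order of the moments whose joint law is nearly correct. We know of no earlier mixing result for this chain in which the number of functionals grows. Nakano *et al.* [**11**] describe the equilibrium law of all the moments, through random Jacobi matrices, for certain special parameters.

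Let the parameter be $MQ$, where $M>0$ and $Q$ is a probability measure on $\mathbb R^k$. The chain is

$$P_n=(1-Y_n)\,\delta_{X_n}+Y_nP_{n-1}\quad(n\geqslant1),\tag{1}$$

where the $X_n$ have law $Q$, the $Y_n$ have law Beta$(M,1)$, and all are independent. Write $\langle x\rangle=(1+|x|^2)^{1/2}$, $L_i=\log\langle X_i\rangle$ and $\mu f=\int f\,d\mu$. **Throughout, we assume that $EL_1<\infty$ and that $Q$ has a density $q$ satisfying**

$$\int|q(x+he_l)-q(x)|\,dx\leqslant H|h|^\beta\quad(h\in\mathbb R,\ 1\leqslant l\leqslant k)\tag{2}$$

for some $H$ and some $0<\beta\leqslant1$, the $e_l$ being the coordinate vectors. By [**5**], the first assumption is just the condition for the moments of the Dirichlet process to exist. The second holds for the normal, Cauchy, gamma and beta densities, and for every density of bounded variation.

Let $A$ be a set of $D\geqslant2$ multi-indices, including $0$, with largest total degree $m$. Put $g(x)=(x^a)_{a\in A\setminus\{0\}}$. When $P_0g$ exists, $G_n=P_ng$ is a Markov chain, and the law $\pi$ of $Pg$ under the Dirichlet process is invariant for it. Let $d_A(n;P_0)$ be the total variation distance between $\pi$ and the law of $G_n$. It is non-increasing in $n$.

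When $A$ consists of all multi-indices of degree at most $m$, we write $d_m(n)$ for the supremum of this distance over the $P_0$ carried by a fixed non-empty compact set $K$. Non-integer times are rounded down. There is a *cutoff* at $t_m$ (see Diaconis [**3**]) if $d_m((1-\epsilon)t_m)\to1$ and $d_m((1+\epsilon)t_m)\to0$ for every $0<\epsilon<1$.

We first bound the mixing time for an arbitrary set $A$, assuming finite $m$th moments, in terms of an algebraic rank (Theorem 1). Theorem 2 gives upper and lower bounds without that assumption. These yield our main result, Theorem 3: for $k\geqslant2$, cutoff at $m^k/(k+1)!$ is equivalent to a strengthening of the logarithmic condition of [**5**]. Under that condition the mixing time is asymptotically independent of $M$ and $Q$, and no approximation by finitely many atoms can do asymptotically better.

The line behaves differently. The cutoff is at $\frac12Mm\log\log m$ for normal $Q$, and at $Mm\log m$ for Cauchy $Q$ (Corollary 2). If $Q$ has compact support $K$, it is at $cm/2$, where $c>1$ unless $Q$ is the equilibrium measure of $K$ (Theorem 4). For the arcsine law the window has order $\sqrt m$, and the profile is the tail of the maximum of a Gaussian process (Theorem 5). In all these results $M$ is fixed.

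The proofs use the series of Sethuraman [**15**]. Put $R_0=1$, $R_i=Y_1\cdots Y_i$ and $w_i=R_{i-1}-R_i$. Reversing the order of the first $n$ updates in (1) gives

$$P_n\overset d=\sum_{i\leqslant n}w_i\delta_{X_i}+R_nP_0,\qquad P=\sum_{i\geqslant1}w_i\delta_{X_i}=\sum_{i\leqslant n}w_i\delta_{X_i}+R_nP'.\tag{3}$$

Here $P$ and $P'$ are Dirichlet processes, and $P'$ is independent of $(X_i,Y_i)_{i\leqslant n}$. The variables $-M\log Y_i$ are standard exponential, and

$$\log R_i\sim\log w_i\sim-i/M\quad\text{a.s.}\tag{4}$$

Our results therefore also describe truncation of the series. In a mixture of multinomials with $m$ trials, for example, the data depend only on moments of order at most $m$. The upper bounds below then control the truncation error for all sample sizes at once, whereas the general bound of Ishwaran and James [**8**] grows with the sample size.

## 2. *Singularity and smoothing*

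Let $V$ be the span of the monomials $x^a$, $a\in A$, with the Euclidean norm of the coefficients. Let $\mathcal N(x_1,\ldots,x_n)$ be the space of those $f\in V$ which vanish, together with their gradients, at each $x_i$. The *rank* $r$ of $A$ is the least $n$ for which this space is $\{0\}$ for some choice of points.

A suitable extra point always lowers the dimension of a non-zero $\mathcal N$, so $r\leqslant D$. The condition $\mathcal N=\{0\}$ says that some $D\times D$ minor of the defining equations is non-zero. These minors are polynomials in the points, with integer coefficients and degree at most $Dm$. In particular $\mathcal N(X_1,\ldots,X_r)=\{0\}$ a.s.

For the full set of moments the rank is known. By the theorem of Alexander and Hirschowitz [**1**], if $A$ contains all multi-indices of degree at most $m$ and $m\geqslant3$, then

$$r=\left\lceil\frac{D}{k+1}\right\rceil,\qquad D=\binom{m+k}{k},\tag{5}$$

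except that $r$ is larger by one for $(k,m)=(2,4),(3,4),(4,4),(4,3)$. The theorem is stated over $\mathbb C$, but a non-zero minor is also non-zero at some real point.

We regard $\log R_1,\ldots,\log R_n$ and the components of $X_1,\ldots,X_n$ as coordinates. For $i<n$, the derivative of $\sum_{l\leqslant n}w_lf(X_l)$ with respect to $\log R_i$ is $R_i(f(X_{i+1})-f(X_i))$. Its gradient in $X_i$ is $w_i\nabla f(X_i)$. This leads to the quadratic form

$$\Gamma_n(f)=\sum_{i<n}R_i^2\bigl(f(X_{i+1})-f(X_i)\bigr)^2+\sum_{i\leqslant n}w_i^2|\nabla f(X_i)|^2.$$

For $n\geqslant r$ it a.s. vanishes only on the constants. The first lemma is Terracini's tangent space argument in the present setting.

LEMMA 1. *The law $\pi$ is absolutely continuous, and $d_A(n;P_0)=1$ for $n\leqslant r-2$.*

*Proof.* In (3) take $n=r$ and condition on $R_n$ and $P'$. Then $Pg$ is a smooth function of the remaining coordinates, and its differential is onto almost everywhere. These coordinates have a joint density, so $\pi$ is absolutely continuous.

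If $n\leqslant r-2$ then $\dim\mathcal N(x_1,\ldots,x_n)\geqslant2$ for every choice of points, since otherwise one further point would reduce this space to $\{0\}$. It thus contains a non-zero $f$ with $P_0f=0$. This $f$ is not constant, and its coefficients annihilate the differential of $\sum_{i\leqslant n}w_ig(x_i)+R_nP_0g$ in all the coordinates, including $\log R_n$. By Sard's theorem the range of this map is Lebesgue null. ∎

The same argument shows that the moment vectors of probability measures supported on fewer than $r$ points form a null set. Any approximation of $\pi$ in total variation therefore needs at least $r$ atoms.

For upper bounds we absorb the difference between $R_nP_0$ and $R_nP'$ by moving the other atoms and weights. The size of the displacement required is

$$Z_n=R_n\sup\{|P_0f-P'f|:f\in V,\ \Gamma_n(f)\leqslant1\}.$$

We integrate by parts, and estimate the derivatives that arise by counting the solutions of polynomial equations along lines. Related arguments for laws of polynomials appear in [**2**, **12**]. What matters here is that the loss is only polynomial in $m$, $D$ and $n$, however ill-conditioned $\Gamma_n$ may be.

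LEMMA 2. *For $n\geqslant r$ and $0<\eta\leqslant1$,*

$$d_A(n;P_0)\leqslant\mathbb P(Z_n>\eta)+CkmDn\,\eta^{\beta/4},$$

*where $C$ depends only on $M$ and $H$.*

*Proof.* By convexity of the distance we may condition on $P'$. Put

$$W=\sum_{i\leqslant n}w_ig(X_i),\qquad u=P_0g-P'g,\qquad W_t=W+R_n(P'g+tu).$$

We must compare the laws of $W_0$ and $W_1$. Suppose first that $X_1,\ldots,X_n$ have a smooth density $q$ with compact support.

Let $\Theta$ be the Jacobian of $W$ in all the coordinates other than $\log R_n$. Then $\Gamma=\Theta\Theta^T$ is the matrix of $\Gamma_n$ on the polynomials without constant term. The vector $v=R_n\Theta^T\Gamma^{-1}u$ satisfies $\Theta v=R_nu$ and $|v|=Z_n$. Put $\chi=(1+Z_n^2/\eta)^{-1}$ and $\psi=\chi v$. If $\phi$ is smooth, has compact support and satisfies $|\phi|\leqslant1$, then

$$\frac d{dt}E[\chi\,\phi(W_t)]=\sum_lE\bigl[\psi_l\,\partial_l\{\phi(W_t)\}\bigr],\tag{6}$$

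where $l$ runs over the coordinates just named. Moreover

$$\psi=\frac{R_n\Theta^T(\operatorname{adj}\Gamma)u}{\det\Gamma+\eta^{-1}R_n^2\,u^T(\operatorname{adj}\Gamma)u},\qquad|\psi|\leqslant\tfrac12\sqrt\eta .$$

On almost every coordinate line, $\psi_l$ is thus a bounded rational function of degree at most $2mD$, either of $R_i$ or of a component of $X_i$. Unless it is constant, it takes each value at most $2mD$ times. Its total variation on the line, $\operatorname{TV}(\psi_l)$, is therefore at most $2mD\sqrt\eta$.

Let $\rho$ be the conditional density of the $l$th coordinate given the others, extended by zero to $\mathbb R$. Since $\sup\rho\leqslant\frac12\operatorname{TV}(\rho)$,

$$\operatorname{TV}(\psi_l\rho)\leqslant2mD\sqrt\eta\,\operatorname{TV}(\rho).$$

Integration by parts bounds the $l$th term of (6) by the expectation of this quantity.

The coordinate $\log R_i$ is conditionally uniform on $(\log R_{i+1},\log R_{i-1})$. The length of this interval is a Gamma$(2)$ variable divided by $M$, so $E\operatorname{TV}(\rho)=2M$. For a component of $X_i$ we have $E\operatorname{TV}(\rho)\leqslant q_*$, where $q_*$ is the largest $L^1$ norm of a first partial derivative of $q$. Also $1-\chi\leqslant\eta$ when $Z_n\leqslant\eta$. Integrating (6) over $0\leqslant t\leqslant1$, we bound the required distance by

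$$\mathbb P(Z_n>\eta)+\eta+mDn\sqrt\eta\,(2M+kq_*).\tag{7}$$

For general $q$, truncate far out, renormalize, and convolve with a smooth product kernel on $[-\eta^{1/4},\eta^{1/4}]^k$. By (2) this gives a density within $2kH\eta^{\beta/4}$ of $q$ in $L^1$, with $q_*\leqslant C\eta^{-1/4}$. Using it for $X_1,\ldots,X_n$ changes any probability by at most $nkH\eta^{\beta/4}$. The lemma now follows from (7). ∎

## 3. *Mixing of a finite set of moments*

We need to know how nearly singular $\Gamma_n$ can be. The rank gives no direct information about this. We shall use the integrality of the minors to bound a determinant, and then show that a few further points turn this into a bound on the least eigenvalue.

Let $x(l)$ denote the $l$th component of $x$, and let $z$ be a measurable real function of the other components. On each line in the direction $e_l$, the integral of $q$ over $[z-h,z+h]$ equals the integral of $q(\cdot+2he_l)-q$ over $(-\infty,z-h)$. Hence (2) gives

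$$Q(|x(l)-z|\leqslant h)\leqslant H(2h)^\beta,\qquad\int\log^-|x(l)-z|\,dQ\leqslant2H/\beta,\tag{8}$$

where $\log^-t=\max(0,-\log t)$. Taking real parts extends both bounds to complex $z$. In the next two lemmas $C$ depends only on $H$ and $\beta$.

LEMMA 3. (i) *If $F$ is a non-zero polynomial in $X_1,\ldots,X_n$ with integer coefficients, then $E\log|F|\geqslant-C\deg F$.*

(ii) *If $f$ is a real polynomial on $\mathbb R^k$ of degree at most $m$, and $c\ne0$ is one of its coefficients, then $E\log|f(X_1)|\geqslant\log|c|-Ckm(1+EL_1)$.*

*Proof.* Factor the polynomial in one scalar variable $t$ as $a\prod_s(t-z_s)$, where $a$ and the $z_s$ depend on the other variables.

For (i), by (8), passing from $F$ to its leading coefficient $a$ costs at most $2H/\beta$ for each root. Repeat this with the other variables. At most $\deg F$ roots are met in all, and we finish with a non-zero integer.

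For (ii), each coefficient of the polynomial in $t$ has modulus at most $2^m|a|\prod_s\max(1,|z_s|)$. Also

$$|t-z|\geqslant\frac{\min(1,|t-z|)\max(1,|z|)}{1+|t|}.$$

Passing to any one of these coefficients therefore costs at most $Cm(1+EL_1)$ in the expected logarithm. Do this $k$ times, always choosing the coefficient which contains $c$. ∎

Define a quadratic form on $V$ by

$$S_j(f)=\sum_{i\leqslant j}\langle X_i\rangle^{-2m}\bigl(f(X_i)^2+|\nabla f(X_i)|^2\bigr),$$

and let $\lambda_j$ be its least eigenvalue. The telescoping of determinants in the next proof is familiar from least squares theory; see Lai and Wei [**10**].

LEMMA 4. *With $b_0=1+\log k+EL_1$, we have for every integer $s\geqslant1$*

$$E\log^-\lambda_{r+s}\leqslant Cmb_0\,(D/s+k).$$

*Proof.* Since $\lambda_j$ increases with $j$, we may assume that $s\leqslant D$. The diagonal entries of $S_j$ are at most $j(1+m^2)$, and $\log D\leqslant m\log(k+1)$. Hence

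$$\log\det S_{r+s}\leqslant D\log(4Dm^2)\leqslant CDmb_0.$$

By the Cauchy–Binet formula, $\det S_r$ is at least the square of a non-zero minor from Section 2, multiplied by $D$ factors of the form $\langle X_i\rangle^{-2m}$. Lemma 3(i) gives

$$E\log\det S_r\geqslant-CDmb_0.$$

For $j\geqslant r$, choose measurably a unit eigenvector $f_j$ of $S_j$ for $\lambda_j$. The formula for the determinant of a rank one perturbation gives

$$\frac{\det S_{j+1}}{\det S_j}\geqslant\frac{\langle X_{j+1}\rangle^{-2m}f_j(X_{j+1})^2}{\lambda_j}.$$

Now $f_j$ is independent of $X_{j+1}$ and has a coefficient of modulus at least $D^{-1/2}$. By Lemma 3(ii), the expected logarithm of the numerator on the right is at least $-Ckmb_0$. Summing over $r\leqslant j<r+s$, and using $\lambda_j\leqslant\lambda_{r+s}$, we obtain

$$s\,E\log(1/\lambda_{r+s})\leqslant CDmb_0+Cskmb_0.$$

Finally $\lambda_{r+s}\leqslant S_{r+s}(1)\leqslant2D$, so passing to $\log^-$ adds at most $\log(2D)$. ∎

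To apply the lemma, let $r\leqslant j\leqslant n$ and put $\tilde f=f-f(X_1)$. For $i\leqslant j$, both $R_i$ and $w_i$ are at least $\omega=R_j\min_{i\leqslant j}(1-Y_i)$. Summing successive differences gives $S_j(\tilde f)\leqslant j^2\omega^{-2}\Gamma_n(f)$. Since $|\tilde f(x)|\leqslant\sqrt D\,\|\tilde f\|\langle x\rangle^m$, we conclude that

$$Z_n\leqslant\frac{j\sqrt D}{\lambda_j^{1/2}\min_{i\leqslant j}(1-Y_i)}\cdot\frac{R_n}{R_j}\bigl(P_0\langle x\rangle^m+P'\langle x\rangle^m\bigr).\tag{9}$$

The minimum here is controlled by $\mathbb P(\min_{i\leqslant j}(1-Y_i)<t)\leqslant j\max(1,M)\,t$.

THEOREM 1. *Suppose that $Q\langle x\rangle^m\leqslant B^m$ and $P_0\langle x\rangle^m\leqslant B^m$, and put $b=1+\log(kB)$. Then $d_A(n;P_0)=1$ for $n\leqslant r-2$, whereas for each $\epsilon>0$*

$$d_A(n;P_0)\leqslant\epsilon\quad\text{for}\quad n\geqslant r+C\bigl(\sqrt{Dmb}+kmb\bigr).$$

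*The constant $C$ depends only on $\epsilon$, $M$, $H$ and $\beta$.*

*Proof.* The first assertion is Lemma 1. For the second put

$$\kappa=\sqrt{Dmb}+kmb,\qquad j=r+\lceil\sqrt{Dmb}\,\rceil,\qquad n=j+t.$$

We have $b_0\leqslant b$, $\log(kmDj)\leqslant C\kappa$ and $EP'\langle x\rangle^m\leqslant B^m$. By (9), Lemma 4 and Markov's inequality,

$$\log Z_n\leqslant\log(R_n/R_j)+C_1\kappa$$

outside an event of probability $\epsilon/2$, where $C_1$ does not depend on $t$. By Chebyshev's inequality, $\log(R_n/R_j)\leqslant-t/(2M)$ outside an event of probability $4/t$. For $t\geqslant4MC_1\kappa$, Lemma 2 with $\eta=e^{-t/(4M)}$ therefore gives

$$d_A(n;P_0)\leqslant\epsilon/2+4/t+CkmD(j+t)e^{-\beta t/(16M)}.$$

This is at most $\epsilon$ once $t$ exceeds a sufficiently large multiple of $\kappa$. ∎

Since the constant does not involve $k$, the dimension may grow as well.

COROLLARY 1. *Let $Q$ be standard normal on $\mathbb R^k$, let $P_0=\delta_0$, and take all moments of order at most $m$. If $k+m\to\infty$ in any manner, with $k\geqslant2$, $m\geqslant3$ and $M$ fixed, then $d_A(n;P_0)$ has a cutoff at $\binom{m+k}{k}/(k+1)$.*

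*Proof.* We may take $H=\beta=1$ and $b=O(\log(k+m))$. By (5) and Theorem 1 it suffices that $k^2m\log(k+m)=o(D)$. This is immediate when $k\in\{2,3\}$ or $m=3$. In the remaining cases $D\geqslant\max(k,m)^4/24$. ∎

## 4. *The effect of the tails*

From now on $k$, $M$ and $Q$ are fixed, we take all moments of order at most $m$, and $m\to\infty$. By (5), $r\sim m^k/(k+1)!$.

The $i$th atom contributes about $\exp(mL_i-i/M)$ to the highest moments. A late atom should therefore be noticeable if $i<MmL_i$. The probability that this happens for some $i>t$ is approximately

$$F_m(t)=1-\exp\Bigl\{-Mm\,\Psi\Bigl(\frac t{Mm}\Bigr)\Bigr\},\qquad\text{where}\quad\Psi(t)=E(L_1-t)^+.$$

To show that such an atom can really be detected from the moments, we use an inequality of Chebyshev–Markov type.

LEMMA 5. *Let $\mu=\sum_iw_i\delta_{y_i}$ be a measure on $\mathbb R$, fix $j$, and let $0<\rho\leqslant1$. Let $p\ne0$ be the square of a real polynomial whose zeros are real and at distance at least $2\rho\deg p$ from $y_j$. Suppose that*

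$$\sum_{i\ne j}w_ip(y_i)\bigl(1+(y_i-y_j)^2\bigr)\leqslant\tfrac12\rho^2w_jp(y_j).\tag{10}$$

*Then every measure $\mu^*$ with the same moments as $\mu$ up to order $\deg p+2$ gives $J=[y_j-\rho,y_j+\rho]$ a mass between $w_j/4$ and $4w_j$.*

*Proof.* The condition on the zeros gives $\frac12p(y_j)\leqslant p\leqslant2p(y_j)$ on $J$. Hence

$$\tfrac12p(y_j)\mu^*(J)\leqslant\int p\,d\mu\leqslant2w_jp(y_j)$$

and

$$2\rho^2p(y_j)\mu^*(J)\geqslant\int p(y)\bigl(\rho^2-(y-y_j)^2\bigr)\,d\mu\geqslant\tfrac12\rho^2w_jp(y_j).\qquad∎$$

Let $\mathcal C(w)$ be the set of moment vectors of purely atomic probability measures all of whose atoms have mass at least $w$. It is $\sigma$-compact. If $P_0$ is a point mass then, by (3) and (4), for every $\epsilon>0$ and uniformly in $m$,

$$\mathbb P\bigl(G_n\in\mathcal C(e^{-(1+\epsilon)n/M})\bigr)\to1\quad(n\to\infty).\tag{11}$$

THEOREM 2. *Let $n=n(m)$ satisfy $(n-r)/m^{(k+1)/2}\to\infty$. Then, for every $0<\epsilon<1$,*

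$$F_m((1+\epsilon)n)-o(1)\leqslant d_m(n)\leqslant F_m((1-\epsilon)(n-r))+o(1).$$

*Proof.* Consider the events

$$E^+=\{MmL_i>(1-\epsilon)(i-r)\text{ for some }i>n\},$$

$$E^-=\{MmL_i>(1+\epsilon)i\text{ for some }i>(1+\epsilon)n\}.$$

We first show that

$$\mathbb P(E^-)-o(1)\leqslant d_m(n)\leqslant\mathbb P(E^+)+o(1).\tag{12}$$

*The upper bound.* Take $j=r+\lceil m^{(k+1)/2}\rceil$ in (9). By Lemma 4, uniformly over the $P_0$ carried by $K$,

$$Z_n\leqslant\exp\{O_{\mathbb P}(m^{(k+1)/2})\}\Bigl[\frac{R_n}{R_j}+\sum_{i>n}\frac{w_i}{R_j}e^{mL_i}\Bigr].$$

We have $j-r=o(n-r)$. By the strong law, with probability tending to one,

$$R_{i-1}/R_j\leqslant\exp\{-(1-\epsilon/2)(i-r)/M\}\quad\text{for all }i>n.$$

If also $E^+$ fails, the square bracket is $O(e^{-\epsilon(n-r)/(2M)})$. Lemma 2 with $\eta=e^{-\epsilon(n-r)/(4M)}$ proves the upper bound in (12).

*The lower bound.* We work on $E^-$. Now let $j$ be the first index satisfying the conditions in that event. Then $L_j\geqslant\theta$, where $\theta=n/(Mm)\to\infty$. Put $y_i=\langle X_i\rangle^2=e^{2L_i}$. The moments of $P$ up to order $m$ determine those of $\sum_iw_i\delta_{y_i}$ up to order $\lfloor m/2\rfloor$. Let

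$$I=\{i\ne j:L_i>\sqrt\theta,\ i\leqslant2MmL_i\}.$$

The expected number of indices satisfying these two inequalities is at most $2MmE[L_1;L_1>\sqrt\theta]=o(m)$. With probability tending to one we may therefore define

$$p(y)=y^{2(\lfloor m/4\rfloor-1-|I|)}\prod_{i\in I}(1-y/y_i)^2,$$

a polynomial of degree at most $m/2-2$. We claim that

$$\sum_{i\in I}\log^-|y_i-y_j|=o_{\mathbb P}(mL_j).\tag{13}$$

Only indices $i\leqslant2Mm(L_j+1)$ contribute to this sum. Given $j$ and $X_j$, each other $X_i$ has a law bounded by $2Q$ for large $m$, because it is at most conditioned on an event containing $\{L_i\leqslant\theta\}$. On a coordinate line the set $\{|\langle x\rangle^2-y|<h\}$ is covered by two intervals of length $2\sqrt h$. Thus (8) gives, for $h\leqslant1$,

$$Q(|\langle x\rangle^2-y|<h)\leqslant\min\{2H(2\sqrt h)^\beta,\ Q(\langle x\rangle^2>y-1)\}.$$

By dominated convergence, $\int\log^-|\langle x\rangle^2-y|\,dQ\to0$ as $y\to\infty$. Markov's inequality, applied conditionally, proves (13).

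Since $|1-y_j/y_i|\geqslant\min(1,|y_i-y_j|)/(2y_j)$, it follows that $\log p(y_j)\geqslant(1-o_{\mathbb P}(1))mL_j$. By (4) and the definition of $j$,

$$\log\bigl(w_jp(y_j)\bigr)\geqslant\Bigl(\frac\epsilon{1+\epsilon}-o_{\mathbb P}(1)\Bigr)mL_j.$$

On the other hand, $p(y_i)=0$ for $i\in I$. For the remaining $i\ne j$ we have $p(y_i)\leqslant y_i^{m/2-2}$ and $1+(y_i-y_j)^2\leqslant y_i^2y_j^2$. The left side of (10) is therefore at most

$$y_j^2\Bigl(e^{m\sqrt\theta}+\sum_{i\geqslant1}w_ie^{i/(2M)}\Bigr)=\exp\{o_{\mathbb P}(mL_j)\},$$

the series being finite by (4).

Take $\rho=e^{-\epsilon mL_j/8}$. Outside an event of vanishing probability, (10) holds, and (13) supplies the condition on the zeros. By Lemma 5, any purely atomic measure with the moments of $P$ then has an atom of mass at most $4w_j<e^{-(1+\epsilon/2)n/M}$. Comparison with (11) proves the lower bound in (12).

*Evaluation.* Each of $E^\pm$ is a union of independent events whose probabilities tend uniformly to zero. Comparing sums with integrals, for large $m$ the sums of these probabilities are

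$$\text{at most }\frac{Mm}{1-\epsilon}\Psi\Bigl(\frac{(1-\epsilon)(n-r)}{Mm}\Bigr)\text{ for }E^+,\qquad\text{at least }\frac{Mm}{1+\epsilon}\Psi\Bigl(\frac{(1+3\epsilon)n}{Mm}\Bigr)\text{ for }E^-.$$

The factors $(1\mp\epsilon)^{-1}$ change $1-e^{-x}$ by $O(\epsilon)$, uniformly in $x\geqslant0$. Since (12) holds with arbitrarily small $\epsilon$ and $F_m$ is non-increasing, the theorem follows. ∎

We can now state the main result.

THEOREM 3. *Let $k\geqslant2$, and let $Q$ have a finite logarithmic moment and satisfy (2). For each $M>0$ the following are equivalent:*

(i) $t^{k/(k-1)}\,Q(\log|x|>t)\to0$ *as* $t\to\infty$;

(ii) *$d_m$ has a cutoff at $m^k/(k+1)!$;*

(iii) *$d_m(Cm^k)\to0$ for some constant $C$.*

*Proof.* We have $\Psi(t)=\int_t^\infty\mathbb P(L_1>u)\,du$ and $t\,\mathbb P(L_1>2t)\leqslant\Psi(t)$. Thus (i) is equivalent to $\Psi(t)=o(t^{-1/(k-1)})$. By monotonicity, this holds if and only if $F_m(Cm^k)\to0$ for one $C>0$, and then this limit holds for every $C>0$.

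Since $k\geqslant2$, we have $m^{(k+1)/2}=o(r)$. Under (i), Theorem 2 therefore gives $d_m((1+\epsilon)r)\to0$, and Lemma 1 completes the proof of (ii). Clearly (ii) implies (iii). In (iii) we may take $C\geqslant1$. The lower bound of Theorem 2 then gives $F_m(2Cm^k)\to0$, and (i) follows. ∎

On the line, any unbounded tail outweighs the rank.

COROLLARY 2. *Let $k=1$ and let $Q$ have unbounded support. For large $m$ define $\ell_m$ by $m\Psi(\ell_m)=1$. Then $d_m$ has a cutoff if and only if $\Psi(xt)/\Psi(t)\to0$ as $t\to\infty$ for every $x>1$. In that case the cutoff is at $Mm\ell_m$.*

*Proof.* Put $t_m=Mm\ell_m$. Since $\ell_m\to\infty$, we have $r=o(t_m)$, and Theorem 2 applies at $n=xt_m$ for every $x>0$. Sufficiency follows from

$$F_m(xt_m)=1-\exp\{-M\Psi(x\ell_m)/\Psi(\ell_m)\}.$$

Conversely, $F_m(t_m)=1-e^{-M}$, so any cutoff time is asymptotic to $t_m$. Cutoff then forces $\Psi(x\ell_m)/\Psi(\ell_m)\to0$ for $x>1$. This extends from the sequence $\ell_m$ to all $t$, because $\Psi(\ell_{m+1})/\Psi(\ell_m)\to1$. ∎

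The condition holds for a normal law, with $\ell_m\sim\frac12\log\log m$, and for a Cauchy law, with $\ell_m\sim\log m$.

## 5. *Compact support on the line*

In the last two sections $k=1$, the support of $Q$ is compact, and we take $K$ to be this support. Polynomials of degree $m$ now vary on the same exponential scale as the first $m$ weights, and the two effects compete. We shall see that the atoms detected by the moments are essentially those with $i\leqslant\frac12m\,\tau(X_i)$, for a certain function $\tau$. Logarithmic potentials play a similar part in Rakhmanov's theory [**13**] of polynomials of a discrete variable.

Write $Tf(x)=\int\log|x-y|\,f(y)\,Q(dy)$.

LEMMA 6. *For each $U\in C(K)$ there is a unique $\zeta\in C(K)$ such that $Q\zeta=0$ and $\zeta-2MT\zeta-U$ is constant on $K$. It depends continuously on $U$. In particular there are a unique $\tau\in C(K)$ and a unique constant $\gamma$ with*

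$$\tau(x)=\gamma+2M\int\log|x-y|\,\tau(y)\,Q(dy)\quad(x\in K),\qquad Q\tau=1.\tag{14}$$

*Moreover $\tau\geqslant0$.*

*Proof.* By (8), the map $x\mapsto\log|x-\cdot|$ is continuous from $\mathbb C$ into $L^2(Q)$. Thus $T$ maps $L^2(Q)$ boundedly into $C(K)$, and $Tf$ is continuous on $\mathbb C$.

Positivity of the logarithmic energy for compactly supported signed measures of mass zero ([**14**], lemma I.1.8) gives $Q(fTf)\leqslant0$ when $Qf=0$. The compression of $1-2MT$ to this subspace of $L^2(Q)$ therefore has a bounded inverse. This gives $\zeta$ in $L^2(Q)$, and the equation itself gives continuity and a bound in the uniform norm. For (14) take $U=2MT1$ and $\tau=1+\zeta$.

Extend $\tau$ to $\mathbb C$ by (14). It is continuous, tends to $+\infty$ at infinity, and has Laplacian $4\pi M\tau Q$. On the bounded open set $\{\tau<0\}$ it is superharmonic, with boundary values zero. By the minimum principle this set is empty. ∎

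For a finite set $I$ of indices and $j\in I$, put

$$\Phi_j(x)=\prod_{i\in I\setminus\{j\}}(x-X_i)^2.$$

These polynomials will give the lower bounds through Lemma 5, and the upper bounds through the next lemma.

LEMMA 7. *Suppose that $I\subset\{1,\ldots,n\}$, that $2|I|>m$, and that the points $X_i$, $i\in I$, are at least $\sigma$ apart, where $0<\sigma\leqslant1$. Then, for every $P_0$ carried by $K$,*

$$Z_n\leqslant\frac{Cn^3}\sigma\,R_n\max_{j\in I}\frac{\max_K\Phi_j}{w_j\Phi_j(X_j)},$$

*where $C$ depends only on $K$.*

*Proof.* Let $\Gamma_n(f)\leqslant1$, and subtract a constant so that $f(X_1)=0$. Since $R_i\geqslant w_j$ for $i<j$, we have $|f(X_j)|\leqslant n/w_j$. Also $|f'(X_j)|\leqslant1/w_j$. Hermite's interpolation formula reads

$$f(x)=\sum_{j\in I}\frac{\Phi_j(x)}{\Phi_j(X_j)}\Bigl\{f(X_j)+(x-X_j)\Bigl(f'(X_j)-f(X_j)\frac{\Phi_j'(X_j)}{\Phi_j(X_j)}\Bigr)\Bigr\}.$$

Now use $|\Phi_j'(X_j)/\Phi_j(X_j)|\leqslant2n/\sigma$ and $|P_0f-P'f|\leqslant2\max_K|f|$. ∎

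We also need to control close pairs of points. For each $\epsilon>0$ and all sufficiently small $h>0$,

$$\mathbb P\Bigl(\max_{j\leqslant n}\sum_{i\leqslant n,\,i\ne j}\log^+\frac h{|X_i-X_j|}>\epsilon n\Bigr)\to0\quad(n\to\infty).\tag{15}$$

Indeed, given $X_j$ the summands are independent, and by (8) each has exponential moment of order $\beta/2$ at most $1+H(2h)^\beta$. The probability is thus at most $n\exp\{nH(2h)^\beta-\beta\epsilon n/2\}$.

THEOREM 4. *Let $k=1$, and let $Q$ satisfy (2) and have compact support $K$. Put $c=\max_K\tau$, where $\tau$ solves (14). Then $d_m$ has a cutoff at $cm/2$. We have $c\geqslant1$, with equality if and only if $Q$ is the equilibrium measure of $K$.*

*Proof.* For large $N$ let $I=\{i:i\leqslant N\tau(X_i)\}$, a subset of $[1,cN]$. For continuous $f$, the sum $N^{-1}\sum_{i\in I}f(X_i)$ has mean tending to $Q(f\tau)$ and variance $O(1/N)$. In particular $|I|/N\to1$ in probability.

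Write $\log_hx=\log\max(|x|,h)$. For fixed $h$ the convergence is uniform over the functions $\log_h(x-\cdot)$, $x\in K$, by equicontinuity. As $h\to0$, their integrals against $\tau Q$ converge uniformly to $T\tau(x)$, by (8). Using $\log|x|\leqslant\log_hx$ for the upper bound, and (15) for the lower bound, we deduce from (14) that

$$\begin{aligned}M\log\Phi_j(x)&\leqslant N(\tau(x)-\gamma)+o_{\mathbb P}(N),\\ M\log\Phi_j(X_j)&=N(\tau(X_j)-\gamma)+o_{\mathbb P}(N),\end{aligned}\tag{16}$$

uniformly in $x\in K$ and $j\in I$. By (15), the points indexed by $I$ are also at least $e^{-o_{\mathbb P}(N)}$ apart. Fix $0<\epsilon<\frac14$.

*The upper bound.* Take $N=(1+\epsilon)m/2$ and $n=\lceil(c+\epsilon)N\rceil$. Lemma 7 applies with probability tending to one. For $j\in I$, (4) gives $M\log w_j\geqslant-N\tau(X_j)-o_{\mathbb P}(N)$. By (16), therefore,

$$M\log Z_n\leqslant-n+cN+o_{\mathbb P}(N)\leqslant-\epsilon N+o_{\mathbb P}(N).$$

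Lemma 2 shows that $d_m(n)\to0$.

*The lower bound.* Take $N=(1-\epsilon)m/2$. With probability tending to one, $2|I|\leqslant m$ and there is an index $j$ such that

$$(c-3\epsilon)N<j<(c-2\epsilon)N,\qquad\tau(X_j)>c-\epsilon.$$

Here we have used $Q(\tau>c-\epsilon)>0$. This $j$ belongs to $I$, and

$$M\log\bigl(w_j\Phi_j(X_j)\bigr)\geqslant(\epsilon-\gamma)N-o_{\mathbb P}(N).$$

If $i\notin I$ and $i\leqslant\lceil cN\rceil$, then (4) and (16) give $w_i\Phi_j(X_i)\leqslant\exp\{-\gamma N/M+o_{\mathbb P}(N)\}$. The later indices together contribute at most $R_{\lceil cN\rceil}\max_K\Phi_j$, which satisfies the same bound.

Lemma 5 thus applies, with probability tending to one, to $p=\Phi_j$ and $\rho=e^{-\epsilon N/(4M)}$. Every purely atomic measure with the moments of $P$ then has an atom of mass at most

$$4w_j\leqslant\exp\{-(c-3\epsilon-o_{\mathbb P}(1))N/M\}.$$

By (11), $d_m((c-4\epsilon)N)\to1$. As $\epsilon$ is arbitrary, there is a cutoff at $cm/2$.

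Finally $Q\tau=1$, so $c\geqslant1$, with equality exactly when $\tau=1$ on $K$. By (14) this says that the logarithmic potential of $Q$ is constant on $K$, that is, that $Q$ is the equilibrium measure. ∎

Thus, for a fixed $Q$ of this kind other than the equilibrium measure, the delay beyond the rank is of exact order $m$. This is the order allowed by Theorem 1. We do not claim that the delay in Theorem 1 is of the right order when $k\geqslant2$.

## 6. *The shape of the cutoff*

The equilibrium measure of $[-1,1]$ is the arcsine law. For it $\tau$ is constant, and the last part of the interval to reach equilibrium is selected by fluctuations. Let $\xi_1,\xi_2,\ldots$ be independent standard normal variables, and let $\zeta$ be the continuous Gaussian process on $[-1,1]$ given by

$$\zeta(\cos\varphi)=2\sqrt2\,M\sum_{l\geqslant1}\frac{\xi_l\cos l\varphi}{l+2M}.$$

THEOREM 5. *Let $Q$ be the arcsine law on $K=[-1,1]$, and put $N=\lfloor m/2\rfloor$. Then*

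$$d_m(N+s\sqrt N)\to\mathbb P\bigl(\max_K\zeta>s\bigr)$$

*for every $s>0$ at which the right side is continuous.*

*Proof.* We construct a set $I$ for which the analogue of (16) has error $o_{\mathbb P}(\sqrt N)$. Here (2) holds with $\beta=\frac12$. Put $h=N^{-5}$. With probability tending to one, the points $X_1,\ldots,X_{2N}$ are more than $h$ apart and $1-Y_i\geqslant N^{-2}$ for all $i\leqslant2N$. Also, for each fixed $C$,

$$M\log(R_i/R_N)=-(i-N)+o_{\mathbb P}(\sqrt N)\quad\text{uniformly for }|i-N|\leqslant C\sqrt N.\tag{17}$$

*The Gaussian process.* We use the classical expansion

$$\log|\cos\varphi-\cos\varphi'|=-\log2-\sum_{l\geqslant1}\frac2l\cos l\varphi\cos l\varphi'.\tag{18}$$

Define

$$U_N(x)=N^{-1/2}\sum_{i\leqslant N}\{\log_h(x-X_i)-E\log_h(x-X_i)\}.$$

The expectations here equal $-\log2+O(h^{1/2})$, uniformly on $K$. By (18) and the central limit theorem, the finite-dimensional laws of $U_N(\cos\varphi)$ converge to those of $\sqrt2\sum_l\xi_ll^{-1}\cos l\varphi$.

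To prove tightness, let $f=\log_h(x-\cdot)-\log_h(x'-\cdot)$ and $u=|x-x'|$. Then

$$|f(y)|\leqslant\log\Bigl(1+\frac u{\min(|x-y|,|x'-y|)}\Bigr),$$

so (8) gives $Q|f|^p\leqslant C_pu^{1/2}$ for $p\geqslant1$. Also $|f|\leqslant uN^5$, whence $Q|f|^{22}\leqslant CN^{10}u^{5/2}$. By Rosenthal's inequality,

$$E|U_N(x)-U_N(x')|^{22}\leqslant C\{(Qf^2)^{11}+N^{-10}Q|f|^{22}\}\leqslant Cu^{5/2}.$$

Kolmogorov's criterion now gives convergence in $C(K)$.

Let $\zeta_N$ be the function provided by Lemma 6 for $U=2MU_N$. By (18), $T$ multiplies $\cos l\varphi$ by $-1/l$. Hence $\zeta_N$ converges in law to $\zeta$ in $C(K)$.

*The interpolation points.* Fix $\delta>0$ and put

$$I_\pm=\{i:i\leqslant N+\sqrt N(\zeta_N(X_i)\pm\delta)\}.$$

At an arbitrarily small cost in probability we may confine $\zeta_N$ to a compact subset of $C(K)$. Choose $C>s+2\delta$ so that $|\zeta_N|<C-2\delta$ on this subset. Then $I_\pm$ differs from $\{1,\ldots,N\}$ only in the range $|i-N|\leqslant C\sqrt N$.

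Apply the law of large numbers to the indices in this range, covering the compact set by finitely many small balls. We obtain

$$\sum_{i\in I_\pm}f(X_i)-\sum_{i\leqslant N}f(X_i)=\sqrt N\,Q\bigl(f(\zeta_N\pm\delta)\bigr)+o_{\mathbb P}(\sqrt N),\tag{19}$$

uniformly for $f$ in any compact subset of $C(K)$. In particular $|I_\pm|=N\pm\delta\sqrt N+o_{\mathbb P}(\sqrt N)$.

Relation (19) also holds uniformly for $f=\log_h(x-\cdot)$, $x\in K$. To see this, first replace $h$ by a small fixed $h'$, and let $X_j$ be the point nearest to $x$ among those with index in the range. Every other such point satisfies $|x-X_i|\geqslant\frac12|X_j-X_i|$. The replacement thus changes the left side of (19) by at most

$$\log(1/h)+\sum_{i\ne j}\log^+\frac{2h'}{|X_i-X_j|},$$

the sum being over the range. By (15), applied to these $O(\sqrt N)$ points, this is with high probability an arbitrarily small multiple of $\sqrt N$. The change on the right side is controlled by (8).

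Now $2M(U_N+T\zeta_N)$ differs from $\zeta_N$ by a constant, and $T1$ is constant on $K$. So for either choice $I=I_\pm$ there is a random number $a_N$ such that

$$\begin{aligned}M\log\Phi_j(x)&\leqslant a_N+\sqrt N\zeta_N(x)+o_{\mathbb P}(\sqrt N),\\ M\log\Phi_j(X_j)&=a_N+\sqrt N\zeta_N(X_j)+o_{\mathbb P}(\sqrt N),\end{aligned}\tag{20}$$

uniformly in $x\in K$ and $j\in I$. Put $n=\lfloor N+s\sqrt N\rfloor$.

*The upper bound.* On the event $\max\zeta_N\leqslant s-2\delta$ we have $I_+\subset\{1,\ldots,n\}$. By (17) and the monotonicity of $R_i$,

$$M\log(w_j/R_N)\geqslant-\sqrt N(\zeta_N(X_j)+\delta)-o_{\mathbb P}(\sqrt N)\quad(j\in I_+).$$

Lemma 7 and (20) then give $M\log Z_n\leqslant-\delta\sqrt N+o_{\mathbb P}(\sqrt N)$ on this event. By Lemma 2,

$$\limsup d_m(n)\leqslant\mathbb P(\max\zeta\geqslant s-2\delta).$$

*The lower bound.* Use $I_-$. Treating the indices beyond $N+C\sqrt N$ together, as in Theorem 4, we find from (17) and (20) that

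$$\sum_{i\notin I_-}w_i\Phi_j(X_i)\leqslant R_N\exp\{(a_N+\delta\sqrt N)/M+o_{\mathbb P}(\sqrt N)\}.$$

Call $j$ *good* if $j\leqslant N+\sqrt N(\zeta_N(X_j)-2\delta)$. For such $j$,

$$w_j\Phi_j(X_j)\geqslant R_N\exp\{(a_N+2\delta\sqrt N)/M-o_{\mathbb P}(\sqrt N)\}.$$

With high probability Lemma 5 therefore applies to all good indices at once, with $\rho=e^{-\delta\sqrt N/(4M)}$, and the resulting intervals are disjoint.

Every $j\leqslant i_0=\lfloor N-C\sqrt N\rfloor$ is good. On the event $\max\zeta_N>s+5\delta$, equicontinuity provides an interval, of length bounded below, on which $\zeta_N>s+4\delta$. With high probability there is then a good index $j^*$ with

$$s+\delta<(j^*-N)/\sqrt N<s+2\delta.$$

Suppose that a measure $\sum_{i\leqslant n}w_i^*\delta_{x_i}+R_n^*\delta_x$ of the form (3) has the same moments as $P$. One of the first $i_0$ intervals contains none of $x_1,\ldots,x_{i_0-1}$, so $R^*_{i_0-1}\geqslant\frac14\min_{j\leqslant i_0}w_j$. The interval belonging to $j^*$ has positive mass at most $4w_{j^*}$. By (17), therefore,

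$$\frac{\min(w_1^*,\ldots,w_n^*,R_n^*)}{R^*_{i_0-1}}\leqslant\exp\{-(C+s+\delta-o_{\mathbb P}(1))\sqrt N/M\}.$$

For the chain started at a point, the same ratio is $\exp\{-(C+s+o_{\mathbb P}(1))\sqrt N/M\}$.

Consider the $\sigma$-compact set of moment vectors having such a representation with ratio at least $\exp\{-(C+s+\delta/2)\sqrt N/M\}$. It contains $G_n$ with probability tending to one. Apart from the exceptional events above, it does not contain $Pg$ when $\max\zeta_N>s+5\delta$. Hence

$$\liminf d_m(n)\geqslant\mathbb P(\max\zeta>s+5\delta).$$

Letting $\delta\to0$ in the two bounds completes the proof. ∎
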